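\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lren}{\lambda_{\mathrm{ren}}}
\newcommand{\lfb}{\lambda_{\mathrm{fb}}}
\newcommand{\Ein}{\operatorname{Ein}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Worst-Case Loss of Renewal Status Updates with Erasures for Unit-Battery Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with a {\it unit-sized} battery is considered, whose status updates are erased independently with probability $q\in(0,1)$, and which receives no feedback. The times needed to recharge the battery are i.i.d.\ with a law $F$ of positive mean and finite variance; Poisson energy arrivals correspond to exponential $F$. {\it Renewal} policies, under which the successful updates form a renewal process, have been reported to minimize the long term average age of information (AoI) in the Poisson case. It is first shown that they do not, for any $q$, although the best of them is within a factor $1.03$ of optimal there. Their worst-case loss is then determined {\it exactly}. The supremum, over all $F$ and $q$, of the ratio between the best renewal AoI and the best online AoI equals a constant $\rho$ that is given by an explicit integral formula and satisfies $1.098<\rho\leq10/9$. It is approached by two-point recharge laws as $q\to1$. Finally, if the competing policy is also given instantaneous erasure feedback, the worst-case ratio is shown to be exactly $\sqrt2$.
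\end{abstract}

\section{Introduction}

We study a sensor that stores enough energy for one transmission and reports to a destination over an erasure channel with no feedback. The simplest way to operate it is to forget the past at every transmission. We determine the largest factor by which this can increase the long term average AoI, that is, the time since the last successful update.

AoI has been analyzed in many queuing and scheduling models; see the survey \cite{survey}. Without erasures, a threshold rule with no memory of earlier updates is optimal for i.i.d.\ service times \cite{yates,sun}, and for a unit battery with Poisson energy arrivals \cite{wu}. With erasures, the infinite battery case is solved in \cite{feng}. Thresholds on the {\it expected} age are proposed for channels without feedback in \cite{bacinoglu}. For a unit battery and unit-rate Poisson arrivals, that work evaluates them at $q=0$ and bounds their AoI from below by $0.901/(1-q)$. Our starting point is the paper of Arafa, Yang, Ulukus and Poor \cite{arafa}, and its journal version \cite{arafa-j}. For the same setting, their Theorem~1 states that renewal policies are optimal, and they compute the best one, which is greedy for $q\geq\frac12$. Feedback is added in \cite{arafa-fb}. Waiting rules that forget earlier rounds are also adopted for remote estimation without feedback in \cite{banawan}.

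In this paper, we show that Theorem~1 of \cite{arafa,arafa-j} fails for every $q\in(0,1)$, and we find how far renewal policies can be improved. Under Poisson arrivals, the ratio of the best renewal AoI to the optimal AoI lies strictly between $1$ and $1.03$. Our main result covers all i.i.d.\ recharge times with positive mean and finite variance: the supremum of this ratio is an explicit constant $\rho$, numerically about $1.099$. We construct examples that approach $\rho$, and prove a matching lower bound on the AoI of every online policy without feedback. The same method shows that memory and feedback together are worth a factor of at most $\sqrt2$, which is again sharp. Intuitively, one attempt after a long recharge is likely to leave the destination stale. The sensor needs no feedback to know this, and should follow up with a burst of attempts, which a renewal policy cannot do.

\section{System Model and Problem Formulation}

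Each transmission is instantaneous, carries a fresh measurement, and empties the battery. Let $t_n$ be the time of the $n$th attempt, with $t_0=0$, and let $x_n=t_n-t_{n-1}$. After attempt $n-1$, the battery takes a time $\tau_n$ to recharge. Energy causality is therefore
\begin{align}
x_n\geq\tau_n,\quad n\geq1.
\end{align}
The $\tau_n$'s are i.i.d.\ copies of $\tau\sim F$, where throughout the paper $\tau\geq0$, $\E[\tau]>0$ and $\E[\tau^2]<\infty$. Consecutive attempts may occur at the same instant if $\tau_n=0$. The model of \cite{arafa} is the case $\tau\sim\exp(1)$. Other laws arise, for example, when the charging power is drawn anew in each cycle.

Attempts are erased independently with probability $q\in(0,1)$, and we write
\begin{align}
p=1-q,\qquad \ell=\ln(1/q).
\end{align}
Let $s_i$ be the time of the $i$th successful attempt, with $s_0=0$, and call $y_i=s_i-s_{i-1}$ the $i$th {\it epoch} length. The AoI $\Delta(t)$ is the time since the last success. With $r(T)=\int_0^T\Delta(t)dt$, the cost of a policy is
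\begin{align}
\limsup_{T\to\infty}\frac1T\E[r(T)].
\end{align}

Policies are {\it online}, and may be randomized. Formally, there is a filtration $\{\mathcal F_n\}$ such that $\tau_n$ and $x_n$ are $\mathcal F_n$-measurable, and $\tau_{n+1}$ is independent of $\mathcal F_n$. {\it Without feedback}, the erasures are independent of the whole filtration. {\it With feedback}, the outcome of attempt $n$ is $\mathcal F_{n+1}$-measurable and independent of $(\mathcal F_n,\tau_{n+1})$. We denote the infimal costs in the two cases by $\lambda^*$ and $\lfb$, respectively.

\begin{definition}[Renewal Policy]
An online policy without feedback under which the epoch lengths $y_1,y_2,\dots$ are i.i.d.
\end{definition}

Let $\lren$ be the infimal cost of renewal policies, so that $\lfb\leq\lambda^*\leq\lren$. Our goal is to evaluate
\begin{align}
\sup_{F,\,q}\ \frac{\lren}{\lambda^*}.
\end{align}

\section{Key Characteristic of Renewal Policies:\\Strict Suboptimality}\label{sec_ren}

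We first describe the best renewal policy for general $F$. For $\beta\geq0$, put
\begin{align}
u=(\tau-\beta)^+,\qquad \tilde x=\max\{\beta,\tau\},\qquad \mu=\E[\tilde x],\qquad \Theta(\beta)=\beta^2+\frac{2q}{p}\mu^2-\E[u^2].
\end{align}
The function $\Theta$ is continuous, increasing and unbounded. From now on, $\beta$ is the smallest nonnegative number with $\Theta(\beta)\geq0$. Either $\beta=0$ or $\Theta(\beta)=0$, and in both cases $\E[u^2]>0$. Define
\begin{align}
\delta=\frac{(\E[u])^2}{\E[u^2]}\in(0,1],\qquad m=\frac{q\delta}{p},\qquad Q(v)=v^2-\delta(1-v)^2.
\end{align}
Note that $Q$ is strictly increasing on $[0,\infty)$. Ratios of costs do not depend on the unit of time. We say that time is {\it normalized} if $\beta+\E[u^2]/\E[u]=1$, in which case
\begin{align}\label{eq_norm}
\E[u]=\delta(1-\beta),\qquad \E[u^2]=\delta(1-\beta)^2.
\end{align}
The following lemma extends the calculation in \cite[Section IV]{arafa}, and is proved in Appendix~\ref{app_ren}.

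\begin{lemma}\label{lem_ren}
The policy $x_n=\max\{\beta,\tau_n\}$ is optimal among renewal policies, and $\lren=\E[\tilde x^2]/(2\mu)+q\mu/p$. In normalized time:
\begin{enumerate}
\item[(a)] If $\beta=0$, then $m\geq\frac12$ and $\lren=m+\frac12$.
\item[(b)] If $\beta>0$, then $m<\frac12$, $\lren=\beta+2q\mu/p<1$, and $Q(\lren)=2m$.
\end{enumerate}
\end{lemma}

We next introduce the competing policies. Without feedback, let $A(t)$ be the conditional mean of $\Delta(t)$ given the attempt times. It grows at unit rate and is multiplied by $q$ at each attempt. Its value $a_n$ just before attempt $n$ satisfies $a_n=qa_{n-1}+x_n$, with $a_0=0$. Following \cite{bacinoglu}, the {\it $\theta$-threshold policy} transmits as soon as the battery is full and $A(t)\geq\theta>0$, so that
\begin{align}\label{eq_rec}
a_n=\max\{\theta,\,qa_{n-1}+\tau_n\}.
\end{align}

Suppose that $0$ is in the support of $F$. The law of $a=\sup_{k\geq0}\{q^k\theta+\sum_{j=1}^kq^{j-1}\tau_j\}$ is stationary for (\ref{eq_rec}) and has a finite second moment. Moreover, $a=\theta$ on the event $\sum_{j\geq1}q^{j-1}\tau_j\leq p\theta$, which has positive probability. Visits to $\theta$ are thus regeneration points. By Kac's formula, the mean duration and mean area of a cycle are their stationary one-step values divided by $\mathbb P(a=\theta)$. The initial cycle also has finite mean area, since the chain started at $0$ stays below the chain started at $\theta$.

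Take $\tau$ independent of $a$, and set $a'=\max\{\theta,qa+\tau\}$, $x=a'-qa$ and $w=x-\tau$. Then $\E[x]=p\E[a]$, and the renewal reward theorem gives the cost of the $\theta$-threshold policy as
\begin{align}\label{eq_thr}
\lambda_\theta=\frac{\E[(a')^2-(qa)^2]}{2\E[x]}
=\frac qp\E[\tau]+\frac{\frac12\E[\tau^2]+\E[w(\theta-w/2)]}{\E[\tau]+\E[w]}.
\end{align}

\begin{theorem}\label{thm_strict}
If $0$ is in the support of $F$, then $\lambda^*<\lren$ for every $q\in(0,1)$. If $F$ is exponential, then $1<\lren/\lambda^*<1.03$ for every $q\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
We perform one step of policy improvement. Take $\theta=\E[\tilde x^2]/(2\mu)=\lren-q\mu/p$. Then $\beta<p\theta$. This is clear if $\beta=0$, and otherwise Lemma~\ref{lem_ren}(b) gives $p\theta=p\beta+q\mu>\beta$.

The point of $[qa+\tau,\infty)$ closest to $\theta$ is $a'$. Hence $(a'-\theta)^2\leq(qa+\tilde x-\theta)^2$. The inequality is strict on the event $\{a=\theta,\ \tau<p\theta\}$, which has positive probability. By (\ref{eq_thr}),
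\begin{align*}
(\lambda_\theta-\theta)\E[x]&=\tfrac12\E\left[(a'-\theta)^2-(qa-\theta)^2\right]\\
&<\tfrac12\E[\tilde x^2]+\mu(q\E[a]-\theta)=\frac{q\mu}{p}\E[x].
\end{align*}
Thus $\lambda_\theta<\lren$. The upper bound for exponential $F$ is proved in Appendix~\ref{app_poisson}.
\end{IEEEproof}

The improving policy has $x_n\leq\theta+\tau_n$, so it is uniformly bounded in the sense of \cite{arafa}. It is therefore a counterexample to Theorem~1 of \cite{arafa,arafa-j}. The proof in \cite{arafa} passes to a genie-aided system in which the sensor may not change its rule within an epoch. This excludes rules such as (\ref{eq_rec}), which need no genie, so that system is not a relaxation of the original one.

\section{Worst-Case Loss of Renewal Policies:\\An Extremal Example}\label{sec_example}

We now define the constant in our main result. For $\kappa,v>0$, let
\begin{align}
\phi_\kappa(v)=\int_0^\infty e^{-v\omega+\kappa\Ein(\omega)}d\omega,\qquad \Ein(\omega)=\int_0^\omega\frac{1-e^{-z}}{z}dz.
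\end{align}
Integrals of this type come from first passage problems for Ornstein--Uhlenbeck processes with jumps \cite{hadjiev,novikov}. We need only elementary properties. The function $\phi_\kappa$ is finite, smooth, convex and decreasing, and $\phi_\kappa(v)\geq1/v$. Integration by parts gives
\begin{align}\label{eq_phi}
v\phi_\kappa(v)=1+\kappa\int_v^{v+1}\phi_\kappa(z)dz,
\end{align}
so $v\phi_\kappa(v)$ is decreasing as well. Define
\begin{align}\label{eq_rho}
h(\kappa)=\min_{\theta>0}\frac{\theta+\frac12\kappa\phi_\kappa(\theta)}{1+\kappa\phi_\kappa(\theta)},\qquad
\rho=\sup_{0<\kappa<1/2}\frac{\sqrt{2\kappa}}{\kappa+h(\kappa)}.
\end{align}
The first fraction is a weighted average of $\theta$ and $\frac12$, and tends to $\frac12$ as $\theta\to0$. Its minimum is therefore attained at some $\theta\in(0,\frac12)$, and $0<h(\kappa)<\frac12$.

\begin{theorem}\label{thm_main}
Over all recharge laws $F$ with positive mean and finite variance, and all $q\in(0,1)$,
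\begin{align}
\sup_{F,\,q}\ \frac{\lren}{\lambda^*}=\rho.
\end{align}
Moreover, $1.098<\rho\leq10/9$.
\end{theorem}

The two bounds on $\rho$ are proved in Appendix~\ref{app_num}. Numerical evaluation of (\ref{eq_rho}), which is not used in any proof, gives $\rho\approx1.099$, near $\kappa=0.13$. In the rest of this section we show that the supremum is at least $\rho$.

Fix $\kappa\in(0,\frac12)$, let $\theta$ attain $h(\kappa)$, and write $\phi=\phi_\kappa$. For $q$ close to $1$, take
\begin{align}\label{eq_example}
\mathbb P(\tau=1)=\kappa\ell,\qquad \mathbb P(\tau=0)=1-\kappa\ell.
\end{align}
For this law, time is already normalized and $\delta=\kappa\ell$. As $q\to1$ we have $\delta\to0$ and $m\to\kappa$. Lemma~\ref{lem_ren} then gives $\lren\to\sqrt{2\kappa}$.

To evaluate the $\theta$-threshold policy, we bound its mean waiting time $\E[w]$ from below. Let $J(v)=\int_v^{v+1}\phi$. The variables $a$ and $a'$ are bounded, are at least $\theta$, and have the same law. Hence $\E[\int_a^{a'}\phi]=0$, or
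\begin{align}\label{eq_balance}
\E\left[\int_{qa+\tau}^{a'}\phi\right]=\E\left[\int_{qa}^a\phi-\delta J(qa)\right].
\end{align}
The left side is at most $\phi(q\theta)\E[w]$. On the right side, (\ref{eq_phi}) and the monotonicity of $J(v)$ and $v\phi(v)$ give
\begin{align*}
\int_{qa}^a\phi=\int_{qa}^a\frac{1+\kappa J(v)}{v}dv\geq\ell+\delta J(a),\qquad
J(qa)-J(a)\leq\int_{qa}^a\phi\leq\ell\,q\theta\phi(q\theta).
\end{align*}
Substituting in (\ref{eq_balance}), we obtain
\begin{align}
\frac{\E[w]}{\delta}\geq\frac{1}{\kappa\phi(q\theta)}-\ell q\theta.
\end{align}
By (\ref{eq_thr}), $\lambda_\theta\leq m+(\frac12+\theta\E[w]/\delta)/(1+\E[w]/\delta)$. This bound decreases in $\E[w]$ because $\theta<\frac12$. It follows that $\limsup_{q\to1}\lambda^*\leq\kappa+h(\kappa)$. Since $\kappa$ is arbitrary, the supremum in Theorem~\ref{thm_main} is at least $\rho$.

\section{Matching Lower Bound:\\Reduction to Two-Point Laws}\label{sec_lower}

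We now bound the cost of every online policy from below, treating both feedback models at once. Without feedback, let $Z_n=q$. With feedback, let $Z_n$ be the indicator that attempt $n$ is erased, and let $A(t)=\Delta(t)$. In both cases,
\begin{align}
a_{n+1}=Z_na_n+x_{n+1},\qquad \E[r(T)]=\E\left[\int_0^TA(t)dt\right].
\end{align}
Let $Z$ be a copy of $Z_n$ that is independent of $\tau$.

Let $c>0$, and let $g$ be continuous, convex and nonincreasing on $[0,\infty)$, with $g(v)\geq(c-v)^+$. Put
\begin{align}
f(v)=\int_0^vg,\qquad H(v)=\tfrac12v^2-cv+f(v).
\end{align}
Then $H(0)=0$, $H$ is nondecreasing, $H'$ is convex, and $H(v)\leq\frac12v^2+g(0)v$. The next lemma is a verification argument of the usual average cost type \cite{puterman}. Its proof is in Appendix~\ref{app_ver}.

\begin{lemma}\label{lem_ver}
Suppose that $\lambda>0$ satisfies
\begin{align}\label{eq_H}
\tfrac12(1-\E[Z^2])v^2-p\lambda v+\E[H(Zv+\tau)]\geq H(v),\quad\forall v\geq0.
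\end{align}
Then every online policy in the corresponding feedback model has cost at least $\lambda$.
\end{lemma}

For $\lambda=c+q\E[\tau]/p$, the polynomial terms in $v$ cancel, and (\ref{eq_H}) becomes
\begin{align}\label{eq_f}
f(v)-\E[f(Zv+\tau)]\leq\tfrac12\E[\tau^2]-c\E[\tau],\quad\forall v\geq0.
\end{align}

Two-point laws are familiar extremizers in moment problems \cite{karlin}. Here we match the first two moments of the {\it overshoot} $u$, because these, together with $\beta$, determine $\lren$.

\begin{lemma}\label{lem_two}
In normalized time, $\E[H(v+\tau)]\geq(1-\delta)H(v)+\delta H(v+1)$ for all $v\geq0$.
\end{lemma}

\begin{IEEEproof}
The function
\begin{align*}
\Xi(z)=\frac{H(v+\beta+z)-H(v)}{z}=\int_0^1H'(v+\beta+\omega z)d\omega+\frac{H(v+\beta)-H(v)}{z}
\end{align*}
is convex on $z>0$. Use the monotonicity of $H$ on the event $\{u=0\}$, and then apply Jensen's inequality under the size-biased law of $u$:
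\begin{align*}
\E[H(v+\tau)]-H(v)\geq\E[u\,\Xi(u);\,u>0]\geq\E[u]\,\Xi\!\left(\frac{\E[u^2]}{\E[u]}\right).
\end{align*}
By (\ref{eq_norm}), the last expression is $\delta(H(v+1)-H(v))$.
\end{IEEEproof}

It is therefore enough to check (\ref{eq_H}) for the law on $\{0,1\}$ with mean $\delta$. By (\ref{eq_f}), the number $c+m$ is a lower bound on the cost under $F$ whenever
\begin{align}\label{eq_two}
f(v)-\E\left[(1-\delta)f(Zv)+\delta f(Zv+1)\right]\leq\delta\left(\tfrac12-c\right),\quad\forall v\geq0.
\end{align}

\begin{lemma}\label{lem_bounds}
In normalized time, the following hold.
\begin{enumerate}
\item[(a)] If $0<c\leq\frac12$ and $Q(c)\leq2m(1-2c)$, then $\lambda^*\geq c+m$.
\item[(b)] If $0<c\leq\frac12$ and $Q(c)\leq m(1-2c)$, then $\lfb\geq c+m$.
\item[(c)] $\lambda^*\geq h(\delta/\ell)+m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (a) and (b), take $g(v)=(c-v)^+$, so that $f=\frac12(c^2-g^2)$. The left side of (\ref{eq_two}) is at most
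\begin{align*}
\frac{1-\delta}{2}\left(\E[g(Zv)^2]-g(v)^2\right).
\end{align*}
Without feedback, the bracket equals $pv(2c-(1+q)v)$ for $v\leq c$ and is nonincreasing afterwards. It is thus at most $pc^2/(1+q)$. With feedback, it is at most $pc^2$. Both claims now follow from the identities $Q(c)=(1-\delta)c^2-\delta(1-2c)$, $\delta(1+q)/p=\delta+2m$ and $\delta/p=\delta+m$.

For (c), let $\kappa=\delta/\ell$, $c=h(\kappa)$ and $K=\kappa(\frac12-c)$. By (\ref{eq_rho}), $K\phi_\kappa(v)\geq c-v$ for all $v>0$, with equality, and hence tangency, at the minimizer $\theta$. Set
\begin{align*}
g(v)=\begin{cases}c-v,&v\leq\theta,\\ K\phi_\kappa(v),&v>\theta,\end{cases}
\qquad D(v)=\int_v^{v+1}g,\qquad U(v)=vg(v)-\kappa D(v).
\end{align*}
This $g$ is continuously differentiable and has all the required properties. By (\ref{eq_phi}), $U=K$ on $[\theta,\infty)$, so $U'(\theta)=0$. On $(0,\theta)$ we have $U''(v)=-2-\kappa(g'(v+1)-g'(v))<0$. Hence $U\leq K$ everywhere. Since $D$ is decreasing, for $v>0$,
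\begin{align*}
f(v)-f(qv)\leq\int_{qv}^v\frac{K+\kappa D(z)}{z}dz\leq\ell K+\ell\kappa D(qv)=\delta\left(\tfrac12-c\right)+\delta\left(f(qv+1)-f(qv)\right).
\end{align*}
This is (\ref{eq_two}) with $Z=q$. The case $v=0$ follows by continuity.
\end{IEEEproof}

Bound (c) matches the example of Section~\ref{sec_example} as $q\to1$. It remains to show that no smaller $q$ gives a ratio above $\rho$. Lemmas~\ref{lem_ren} and~\ref{lem_bounds} reduce this to an inequality in the two numbers $q$ and $\delta$. We verify it in Appendix~\ref{app_main}, using (c) near the extremal parameters and (a) far from them. This completes the proof of Theorem~\ref{thm_main}.

We end this section by finding the worst-case value of an unrestricted genie, that is, of feedback.

\begin{theorem}\label{thm_fb}
Over the same laws $F$ and probabilities $q$ as in Theorem~\ref{thm_main},
\begin{align}
\sup_{F,\,q}\ \frac{\lren}{\lfb}=\sup_{F,\,q}\ \frac{\lambda^*}{\lfb}=\sqrt2.
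\end{align}
\end{theorem}

\begin{IEEEproof}
Normalize time. Since $Q(0)<0\leq Q(\frac12)$, some $c\in(0,\frac12]$ solves $Q(c)=m(1-2c)$. Lemma~\ref{lem_bounds}(b) gives
\begin{align*}
\lfb^2\geq(c+m)^2=\delta(1-c)^2+m+m^2.
\end{align*}
If $m\geq\frac12$, then $\lren^2=(m+\frac12)^2\leq2(m+m^2)$. If $m<\frac12$, then $c\leq\lren<1$, and so $\lren^2=2m+\delta(1-\lren)^2\leq2m+\delta(1-c)^2$. In both cases $\lambda^*\leq\lren\leq\sqrt2\,\lfb$.

For sharpness, take the law (\ref{eq_example}). Lemma~\ref{lem_bounds}(a), with $c>0$ solving $c^2=2m(1-2c)$, gives $\lambda^*\geq\sqrt{2m}-m$. This bound tends to $\sqrt{2\kappa}-\kappa$ as $q\to1$.

With feedback, use a variant of the threshold-greedy policy of \cite{arafa-fb}: wait an extra time $\sqrt\kappa$ before the first attempt of each epoch, and never wait otherwise. The epochs are i.i.d.\ copies of $y=\sqrt\kappa+Y$, where $\E[Y]=\delta/p\to\kappa$ and $\E[Y^2]=\delta/p+2q\delta^2/p^2\to\kappa+2\kappa^2$. The cost $\E[y^2]/(2\E[y])$ thus has a limit of at most $\sqrt\kappa(1+\kappa)$. Letting $\kappa\to0$ proves the claim.
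\end{IEEEproof}

\section{Conclusion}

Renewal policies have been compared with all online policies for a unit-battery sensor with i.i.d.\ recharge times and independent erasures. Under Poisson arrivals and no feedback, the best renewal policy has been shown to be suboptimal for every erasure probability, by a factor smaller than $1.03$. Over all recharge laws with positive mean and finite variance, its worst-case factor has been identified as the constant $\rho$ in (\ref{eq_rho}). In particular, no policy without feedback can lower its AoI by more than $10\%$. Against policies with feedback, the worst-case factor is $\sqrt2$. Both constants are approached when the channel is very noisy and the recharge is usually immediate but occasionally long.

\appendices

\section{Proof of Lemma~\ref{lem_ren}}\label{app_ren}

The definition of a renewal policy constrains the epochs, not the attempts, so we first invert the thinning (compare \cite{yannaros}). Fix $\sigma>0$ and let $\psi=\E[e^{-\sigma y_1}]$. Independently of the attempt times, the $i$th success occurs at attempt $n$ with probability $\binom{n-1}{i-1}p^iq^{n-i}$. Hence, for $|z|<1$,
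\begin{align*}
\frac{\psi}{1-z\psi}=\sum_{i\geq1}z^{i-1}\E[e^{-\sigma s_i}]=p\sum_{n\geq1}(q+pz)^{n-1}\E[e^{-\sigma t_n}].
\end{align*}
The two outer expressions are analytic in the disc $|q+pz|<1$, so they also agree at $z=-q/p$. With $\chi=\E[e^{-\sigma x_1}]$, this gives $\psi=p\chi/(1-q\chi)$. Thus $y_1$ is distributed as a geometric sum of independent copies of $x_1$. The cost is infinite if $\E[x_1^2]=\infty$, and otherwise equals
\begin{align}\label{eq_rencost}
\frac{\E[y_1^2]}{2\E[y_1]}=\frac{\E[x_1^2]}{2\E[x_1]}+\frac qp\E[x_1].
\end{align}

Let $k=2q/p$, and let $\lambda$ be the cost of the renewal policy $x_n=\max\{\beta,\tau_n\}$. Since $\E[\tilde x^2]=2\beta\mu+k\mu^2-\Theta(\beta)$, we have $\lambda-k\mu=\beta-\Theta(\beta)/(2\mu)$. This equals $\beta$ if $\beta>0$, and is nonpositive if $\beta=0$. In either case $\max\{\lambda-k\mu,\tau\}=\tilde x$. For any $x\geq\tau$ with finite second moment,
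\begin{align*}
\tfrac12\E[x^2]+\tfrac k2(\E[x])^2-\lambda\E[x]\geq\E\left[\tfrac12x^2-(\lambda-k\mu)x\right]-\tfrac k2\mu^2.
\end{align*}
The right side is minimized pointwise by $x=\tilde x$, where both sides are zero. By (\ref{eq_rencost}), $\lren=\lambda$.

Now normalize time. If $\beta=0$, then $\E[\tau]=\E[\tau^2]=\delta$ and $\Theta(0)=\delta(2m-1)\geq0$, which gives (a).

If $\beta>0$, then $\mu=\beta+\delta(1-\beta)=\frac12Q'(\beta)$, and $\Theta(\beta)=0$ reads $Q(\beta)=-k\mu^2$. The quadratic $Q$ satisfies the identity $(Q'/2)^2-(1-\delta)Q=\delta$. Expanding it around $\beta$,
\begin{align*}
Q(\beta+k\mu)=k\mu^2+(1-\delta)k^2\mu^2=k\left(\mu^2-(1-\delta)Q(\beta)\right)=k\delta=2m.
\end{align*}
Finally, $k\delta^2\leq k\mu^2=-Q(\beta)<\delta$. Hence $2m<1=Q(1)$, and so $\lambda<1$. This gives (b).

\section{Proof of Lemma~\ref{lem_ver}}\label{app_ver}

We may assume that the cost is finite, so that $\E[r(T)]=O(T)$. Let $N=\min\{n:t_n>T\}$. Since $t_n\geq\tau_1+\dots+\tau_n$, we have $\E[N]=O(T)$. Between attempts, $\frac12A^2-\lambda A$ has derivative $A-\lambda$. Therefore
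\begin{align*}
\int_0^T(A(t)-\lambda)dt=\tfrac12A(T)^2-\lambda A(T)+\sum_{n=0}^{N-1}\left[\tfrac12(1-Z_n^2)a_n^2-\lambda(1-Z_n)a_n\right].
\end{align*}
The event $\{n<N\}$ belongs to $\mathcal F_n$, and $a_n\leq T$ on it. We may thus condition each summand on $\mathcal F_n$ and apply (\ref{eq_H}). The mean of the sum is at least
\begin{align*}
\E\left[\sum_{n=0}^{N-1}\big(H(a_n)-H(Z_na_n+\tau_{n+1})\big)\right]\geq-\E[H(A(T)+\tau_N)].
\end{align*}
Here the sum telescopes, because $H$ is nondecreasing, $H(a_0)=0$, $a_{n+1}\geq Z_na_n+\tau_{n+1}$, and $Z_{N-1}a_{N-1}\leq A(T)$. Using $H(v)\leq\frac12v^2+g(0)v$, the terms in $A(T)^2$ cancel, and
\begin{align}\label{eq_err}
\E[r(T)]-\lambda T\geq-\E\left[A(T)\tau_N+\tfrac12\tau_N^2+(\lambda+g(0))A(T)+g(0)\tau_N\right].
\end{align}

Since $A(t)\geq(A(T)-T+t)^+$ for $t\leq T$, and $A(T)\leq T$, we have $\E[A(T)^2]\leq2\E[r(T)]=O(T)$. By Wald's identity, $\E[\tau_N^2]\leq M^2+\E[N]\,\E[\tau^2;\tau>M]$ for every $M>0$, so $\E[\tau_N^2]=o(T)$. The Cauchy--Schwarz inequality now shows that the right side of (\ref{eq_err}) is $o(T)$. This proves the lemma.

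\section{Bounds on $h$ and $\rho$}\label{app_num}

We prove that
\begin{align}\label{eq_num}
1.098<\rho\leq\tfrac{10}{9},\qquad h(\kappa)\geq0.42\ \text{ for }\kappa\geq0.35.
\end{align}

{\it Upper bound on $h$.} Differentiating (\ref{eq_phi}) gives $(v^{1+\kappa}\phi_\kappa(v))'=\kappa v^\kappa\phi_\kappa(v+1)$. As $\omega\to\infty$, $\Ein(\omega)=\ln\omega+\gamma+o(1)$, where $\gamma$ is Euler's constant. Hence $v^{1+\kappa}\phi_\kappa(v)\to e^{\gamma\kappa}\Gamma(1+\kappa)$ as $v\to0$. For $\kappa<1$, (\ref{eq_phi}) also gives $\phi_\kappa(v+1)\leq\phi_\kappa(1)\leq1/(1-\kappa)$. Integrating,
\begin{align*}
\theta\phi_\kappa(\theta)\leq e^{\gamma\kappa}\Gamma(1+\kappa)\theta^{-\kappa}+\frac{\kappa\theta}{1-\kappa^2}.
\end{align*}
At $\kappa=\frac18$ and $\theta=0.175$, the right side is less than $1.2587+0.0223=1.281$, so $\kappa\phi_\kappa(\theta)<0.915$. Therefore $h(\frac18)<0.6325/1.915<0.3303$, and $\rho>0.5/0.4553>1.098$.

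{\it Lower bounds on $h$.} By (\ref{eq_phi}) and $\phi_\kappa(v)\geq1/v$,
\begin{align*}
\theta\phi_\kappa(\theta)\geq1+\kappa\ln(1+1/\theta)\geq1+\kappa(2.59-4\theta).
\end{align*}
The second step holds because $\ln(1+1/\theta)+4\theta$ has minimum $2.591\ldots$, at $\theta=(\sqrt2-1)/2$. Let $0<c<\frac12$ and $K=\kappa(\frac12-c)$. Then $h(\kappa)\geq c$ if and only if $K\theta\phi_\kappa(\theta)\geq\theta(c-\theta)$ for all $\theta>0$. Taking a discriminant, it suffices that
\begin{align}\label{eq_disc}
(c+4\kappa K)^2\leq4K(1+2.59\kappa).
\end{align}
For $\kappa=0.35$ and $c=0.42$, the two sides are $0.2108\ldots$ and $0.2135\ldots$. The function $h$ is nondecreasing, since $\kappa\phi_\kappa$ increases with $\kappa$. This gives the last claim in (\ref{eq_num}).

Next let $\kappa=\nu^2/2$ with $0<\nu<1$, let $c=0.9\nu-\kappa$, and put $B=1-2c=1-1.8\nu+\nu^2>0$. Condition (\ref{eq_disc}) becomes
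\begin{align*}
\left(0.9-0.5\nu+0.5\nu^3B\right)^2\leq B(1+1.295\nu^2).
\end{align*}
We have $0.2-\nu B=(1-\nu)(\nu^2-0.8\nu+0.2)\geq0$, so we may replace $0.5\nu^3B$ by $0.1\nu^2$. The right side minus the left side is then
\begin{align*}
P(\nu)=0.19-0.9\nu+1.865\nu^2-2.231\nu^3+1.285\nu^4.
\end{align*}
The quadratic $P''$ has negative discriminant, so $P$ is convex. Also $P(0.57)>0.005$ and $|P'(0.57)|<0.004$. Thus $P>0$ on $[0,1]$. It follows that $\kappa+h(\kappa)\geq0.9\sqrt{2\kappa}$ for $0<\kappa<\frac12$, which is $\rho\leq10/9$.

\section{Proof of the Upper Bound in Theorem~\ref{thm_main}}\label{app_main}

Normalize time, and write $\lambda=\lren$ and $\alpha=0.911$. We must show that $\lambda\leq\rho\lambda^*$. By (\ref{eq_num}) we have $\alpha>1/\rho$, so the inequality $\lambda^*\geq\alpha\lambda$ is sufficient.

If $m\geq\frac12$, take $c=\sqrt2-1$. Then $Q(c)\leq c^2=1-2c\leq2m(1-2c)$. Lemma~\ref{lem_bounds}(a) gives $\lambda^*/\lambda\geq(m+c)/(m+\frac12)\geq\frac12+c>\alpha$.

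Now assume $m<\frac12$, so that $\lambda<1$ and $Q(\lambda)=2m$. In particular, $2\lambda-1\leq2m\leq\lambda^2$. Define
\begin{align*}
c=\alpha\lambda-m,\qquad \xi=\frac{2m}{\lambda},\qquad \eta=\frac{p}{2q}=\frac{e^\ell-1}{2}.
\end{align*}
Then $0<c\leq\alpha/2$, $\xi\leq\sqrt{2m}\leq\lambda$, and $\delta=\eta\xi\lambda$. Substituting $c=\lambda(\alpha-\xi/2)$ in $2m(1-2c)-Q(c)=Q(\lambda)-Q(c)-4mc$ gives
\begin{align}\label{eq_S}
S:=\frac{2m(1-2c)-Q(c)}{\lambda^2}=1-\alpha^2-\alpha\xi+\tfrac34\xi^2+\eta\xi\left(1-\alpha+\tfrac\xi2\right)(2-\lambda-c).
\end{align}
If $S\geq0$, then Lemma~\ref{lem_bounds}(a) yields $\lambda^*\geq\alpha\lambda$. We show that $S\geq0$ in the first three of the following four cases.

{\it Case 1: $\xi\leq0.23$.} The last term in (\ref{eq_S}) is nonnegative. The remaining quadratic is decreasing on $[0,0.23]$, and equals $0.000224$ at $\xi=0.23$.

{\it Case 2: $\ell\geq1$.} Here $\eta>0.859$. With $z=1-\lambda$, the equation $Q(\lambda)=2m$ reads $\lambda=\xi(1+\eta z^2)$, or
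\begin{align*}
1-\xi=\eta z\left(1/\eta+\xi z\right).
\end{align*}
Since $\xi z\leq\lambda(1-\lambda)\leq\frac14$, we get $\eta z\geq0.7(1-\xi)$. Also $\eta(1-c)\geq0.46$. Hence $\eta(2-\lambda-c)\geq1.16-0.7\xi$, and (\ref{eq_S}) gives
\begin{align*}
S\geq0.17-0.81\xi+1.26\xi^2-0.35\xi^3.
\end{align*}
This cubic is convex on $[0,1]$, and has value $0.0252$ and slope $0.03$ at $\xi=0.4$. It is therefore positive on $[0,1]$.

{\it Case 3: $c\geq0.42$.} It suffices to show that $Q(c)\leq0$. This is clear if $\delta=1$. If $\delta<1$, then
\begin{align*}
2c=2\alpha\lambda-Q(\lambda)\leq\max_{v\in\mathbb R}\{2\alpha v-Q(v)\}=\alpha^2+\frac{\delta(1-\alpha)^2}{1-\delta}.
\end{align*}
Consequently,
\begin{align*}
\frac{\delta}{1-\delta}\geq\frac{2c-\alpha^2}{(1-\alpha)^2}\geq\frac{c^2}{1-2c},
\end{align*}
and the outer inequality is $Q(c)\leq0$. The second step compares a linear function with a convex one on $[0.42,\alpha/2]$, so only the endpoints need checking. There it reads $1.27\ldots\geq1.10\ldots$ and $10.2\ldots\geq2.33\ldots$.

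{\it Case 4: $\xi>0.23$, $\ell<1$ and $c<0.42$.} Let $\kappa=\delta/\ell$. If $\kappa\geq0.35$, then Lemma~\ref{lem_bounds}(c) and (\ref{eq_num}) give $\lambda^*\geq0.42+m>\alpha\lambda$. Otherwise, put
\begin{align*}
\nu=\sqrt{2\kappa},\qquad b=1-\frac{\ell}{e^\ell-1}.
\end{align*}
Then $0<b<0.45$, $2m=(1-b)\nu^2$ and $\delta=\ell\nu^2/2$. Since $\nu\geq\sqrt{2m}\geq\xi$, we have $0.23<\nu<0.84$. The inequality $v\coth v\leq1+v^2/3$ at $v=\ell/2$ gives $b\geq\ell/2-\ell^2/12$. As $\ell<1$, it follows that
\begin{align}\label{eq_b}
2b+b^2\geq\ell-\frac{\ell^2}{6}+\frac{\ell^2}{4}\left(\frac56\right)^2\geq\ell.
\end{align}

By Lemma~\ref{lem_bounds}(c) and the definition of $\rho$,
\begin{align*}
\lambda^*\geq\kappa+h(\kappa)-b\kappa\geq\frac{\nu}{\rho}-\frac{b\nu^2}{2}.
\end{align*}
Since $\rho\leq10/9$, we get $\rho\lambda^*\geq\bar\lambda:=\nu-\frac59b\nu^2>0$. As $Q$ is increasing, it remains to show that $Q(\bar\lambda)\geq2m$. Expanding and using (\ref{eq_b}), we find $Q(\bar\lambda)-2m\geq b\nu^2W(b,\nu)$, where
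\begin{align*}
W(b,\nu)=1-\tfrac{10}{9}\nu+\tfrac{25}{81}b\nu^2-\left(1+\tfrac b2\right)\left(1-\nu+\tfrac59b\nu^2\right)^2.
\end{align*}
The subtracted product is a polynomial in $b$ with nonnegative coefficients. Thus $W$ is concave in $b\geq0$, and it suffices to check $b=0$ and $b=0.45$. First, $W(0,\nu)=\nu(\frac89-\nu)>0$. Second,
\begin{align*}
W(0.45,\nu)=1-\tfrac{10}{9}\nu+\tfrac{5}{36}\nu^2-\tfrac{49}{40}\left(1-\tfrac\nu2\right)^4
\end{align*}
is concave on $[0,1]$, exceeds $0.0003$ at $\nu=0.23$, and exceeds $0.02$ at $\nu=0.84$. Hence $W>0$, and $\lambda\leq\bar\lambda\leq\rho\lambda^*$.

\section{Proof of the Upper Bound in Theorem~\ref{thm_strict}}\label{app_poisson}

Choose the time unit so that $\tau\sim\exp(1)$. Let $G(v)=\frac12\E[((v-\tau)^+)^2]$, which equals $\frac12v^2-v+1-e^{-v}$ for $v\geq0$. The function $G$ is nondecreasing, and $0\leq G''\leq1$. Apply (\ref{eq_f}) with $g(v)=(c-v)^+$. Its left side is nonincreasing for $v\geq c$, so $\lambda^*\geq c+q/p$ provided that
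\begin{align}\label{eq_G}
G(c-qv)-\tfrac12(c-v)^2\leq1-c,\quad 0\leq v\leq c.
\end{align}

For $q\leq\frac13$, take $c=0.9+0.17q$ and write $d=c-v$. Since $pc\leq0.9-0.73q$, it suffices that
\begin{align*}
G(0.9-0.73q+qd)-\tfrac12d^2\leq0.1-0.17q,\quad\forall d\geq0.
\end{align*}
For fixed $d$ the left side is convex in $q$, so we check the endpoints. At $q=0$, $G(0.9)<0.0985$. At $q=\frac13$, Taylor's theorem bounds the left side by $0.0404+0.0585d-\frac49d^2<0.0424$, while the right side exceeds $0.0433$. For $q>\frac13$, the value $c=0.9+0.17/3$ remains valid, because the left side of (\ref{eq_G}) is nonincreasing in $q$.

If $q\geq\frac13$, then $q/p\geq\frac12$, and the greedy policy $x_n=\tau_n$ gives
\begin{align*}
\frac{\lren}{\lambda^*}\leq\frac{1+q/p}{0.9566+q/p}\leq\frac{1.5}{1.4566}<1.03.
\end{align*}
If $q\leq\frac13$, then $q/p\leq1.5q$. Evaluating (\ref{eq_rencost}) at $x_1=\max\{0.6,\tau_1\}$ gives
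\begin{align*}
\lren\leq0.9211+1.1489\,\frac qp<1.03\left(0.9+0.17q+\frac qp\right)\leq1.03\,\lambda^*.
\end{align*}

\end{document}
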